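\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\G}{\mathcal G}
\renewcommand{\H}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\begin{document}

\title{Which equilibria of string diagrams are $\lambda$-definable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a string diagram of pregames can be solved by a program, meaning a simply typed $\lambda$-term built from the diagram's computations and its players' selection functions, without equality tests. Strategies are pure, moves have base type, and the players' preferences vary independently. We show that a program for the play which never gives a player her worst payoff, in any finite game without ties, must be backward induction for some order of the players. This need not be the order in which they move. It follows that the product of selection functions is the only program that always computes a Nash equilibrium play of a sequential game. We also give a graphical criterion for a diagram to have a program computing equilibrium strategies, and show that this property is NP-complete.

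The main tool is a completeness theorem: nested maximisations of independent utility functions satisfy no equations beyond those of the $\lambda$-calculus. We prove it by reading a $\lambda$-term off the power series of its value in a linear-quadratic game.
\end{abstract}

\section{Introduction}

This paper asks which games, presented as string diagrams, have an equilibrium that can be written down by a formula. We take a formula, or \emph{program}, to be a simply typed $\lambda$-term. It may call the players' selection functions and the rules of the game as often as it likes, nested to any depth. It may not test moves for equality, and it must work for all sets of moves and all preferences.

The question comes from the pregames of Hedges \cite{hedges15}, which later became open games \cite{ghani18}. There each player is handed a continuation describing what the rest of the diagram would do with her move, and these continuations are used to check a given strategy profile. The selection functions from which pregames descend do more. Their product \cite{escardo10,escardo11} is a program that uses the same continuations to \emph{compute} the subgame-perfect play of a sequential game. Hedges shows that optimal profiles of such a game are equilibria of its diagram, and points out that the diagram has other equilibria as well. Can a program of the same kind reach these other equilibria, or solve other diagrams?

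We give a complete answer, for pure strategies and independently varying preferences.
\begin{itemize}
\item A program for the play that never gives a player her worst payoff, in any finite game without ties, is backward induction for some order of the players (theorem \ref{main}). This applies to every program that always yields the play of a Nash equilibrium, even when the supporting strategies are not definable.
\item A diagram has a program computing equilibrium strategies iff it satisfies a graphical criterion (theorem \ref{criterion}). Deciding this is NP-complete (theorem \ref{np}). Some diagrams are solved by backward induction in an order that contradicts their causal structure.
\item For sequential games of perfect information, exactly one program always computes Nash equilibrium strategies, and these strategies are subgame perfect (theorem \ref{unique}).
\end{itemize}
These are statements about definability. Section \ref{strategies} includes a diagram which always has an equilibrium, although no program computes its strategies.

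The earlier work we know goes from a given construction to its properties. Escard\'o and Oliva prove that the product is correct, and \cite{bolt18} investigates what its nondeterministic version computes. For influence diagrams, a pure equilibrium can be found by optimising the decisions one at a time whenever the relevance graph of \cite{koller03} is acyclic \cite[proposition 3]{fox23}. We have not seen the converse question considered. Our criterion is necessary as well as sufficient, and it accepts some diagrams whose relevance graphs have cycles. The equilibrium conditions form a unification problem with second-order unknowns, and such problems are undecidable in general \cite{goldfarb81}.

The main difficulty is that utility maximisers are very special selection functions, so a program might work for them by exploiting some identity satisfied by $\argmax$. Such identities do exist when maximisations share a reward; see \cite{abadi21} for equational reasoning in that setting. Theorem \ref{completeness} shows that there are none when each player has her own utility function. For arbitrary selection functions this would follow from the completeness theorems of Friedman and Statman \cite{friedman75,statman82}, but those do not allow us to restrict to maximisers.

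Several of our devices are borrowed. Backward induction on terms eliminates variables in the manner of Beki\'c \cite{bekic84}. Closures of subterms are as in the $\mu$-calculus \cite{kozen83}, and nested strongly connected components appear in Eggan's cycle rank \cite{eggan63}. Extracting a coefficient of a noncommutative series with path matrices is standard.

\paragraph{Outline}

Section \ref{diagrams} reduces a diagram to a system of equations and defines programs. Section \ref{complete} proves the completeness theorem. Section \ref{plays} classifies programs for the play, and section \ref{strategies} characterises the diagrams that have programs for strategies. Section \ref{selection} applies the results to the product of selection functions, and section \ref{future} lists some open questions.

\paragraph{Conventions}

Pregames and their operations are those of \cite{hedges15}, over the category of sets. We fix a finite signature of sorts and function symbols. Terms are identified up to renaming of bound variables, and the size of a term is its number of nodes. Given a tuple $t = (t_1, \ldots, t_n)$ of terms or values, $M[t]$ is the result of putting $t_j$ for each free variable $y_j$ of $M$. The bracket $[P]$ of a statement $P$ is $1$ if $P$ holds and $0$ otherwise.

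\section{Diagrams and programs}\label{diagrams}

\begin{definition}
A \emph{diagram} is an expression of type $1 \to 1$ built by $\circ$ and $\otimes$ from
\begin{itemize}
\item Decisions $D_i : X_i \to Y_i \otimes R_i^*$ for $1 \leq i \leq n$, each occurring once, where $Y_i$ is a sort and $X_i$, $R_i$ are finite products of sorts
\item Covariant and contravariant computations, which are function symbols or the maps that copy, delete and permute wires
\item Teleological units
\end{itemize}
\end{definition}

Sorts and function symbols may be used repeatedly. We call the decisions \emph{players}, and number them so that in any composite $\H \circ \G$ those of $\G$ come first. This numbering is the \emph{time order}.

\begin{definition}
An \emph{interpretation} assigns a nonempty set to each sort, a function to each function symbol, and a selection function $\eps_i : (Y_i \to R_i) \to Y_i$ to each player. The decision $D_i$ is given the rationality relation $\sigma \E (x, k) \iff \sigma x = \eps_i k$. An interpretation is \emph{classical} if every sort is finite with at least two elements, and
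\[ \eps_i k = \argmax_{y \in Y_i} u_i (y, k y) \]
for injective utility functions $u_i : Y_i \times R_i \to \R$.
\end{definition}

For example, if the outcome in $R_i$ lists the other players' moves, then $u_i$ is an arbitrary payoff table without ties.

\begin{theorem}\label{normal}
For each diagram there are tuples of first-order terms $o_i$ in the variables $y_1, \ldots, y_{i-1}$, and $r_i$ in the variables $y_1, \ldots, y_n$, with the following property. In any interpretation, define the \emph{play} $t$ of a strategy profile $\sigma$, and the play $t^i$ after player $i$ deviates to $y$, by
\begin{equation}\label{play}
t_j = \sigma_j (o_j [t]), \qquad t^i_i = y, \qquad t^i_j = \sigma_j (o_j [t^i]) \quad (j \neq i)
\end{equation}
Then $\sigma$ is an equilibrium iff, for every $i$,
\begin{equation}\label{nash}
t_i = \eps_i (\lambda y . r_i [t^i])
\end{equation}
Every well-sorted list of such tuples arises from a diagram.
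\end{theorem}

\begin{proof}
We use induction on open expressions $\G : X \otimes S^* \to Y \otimes R^*$. The hypothesis is that there are first-order tuples $o_i, p, r_i, s$ such that the play function is $p (x, t)$, the coplay function is $s (x, t, z)$, and $\sigma \E_\G (x, k)$ holds iff every $D_i$ is rational in the context
\[ \big( o_i (x, t), \ \lambda y . r_i (x, t^i, k (p (x, t^i))) \big) \]
For atomic expressions this is their definition. For $\H \circ \G$, substitute the $p$ of $\G$ for the $x$ of $\H$, and the $s$ of $\H$ for the $z$ of $\G$. For $\G \otimes \H$, juxtapose the tuples. The contexts then agree with those in the definitions of $\circ$ and $\otimes$, since a deviation changes no move in an earlier or parallel factor.

For the last claim, compose the decisions in order. Keep a copy of every move, compute $o_i$ just before $D_i$, and pass the wires $R_i^*$ along by identities. Finally compute all the $r_i$ and apply a teleological unit.
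\end{proof}

From now on we specify a diagram by its \emph{observations} $o_i$ and \emph{outcomes} $r_i$. In a classical interpretation, (\ref{nash}) is the usual Nash condition.

\begin{definition}
A \emph{program} is a term of the simply typed $\lambda$-calculus with products, whose base types are the sorts and whose constants, or \emph{symbols}, are the function symbols and the $\eps_i$.
\end{definition}

We only need programs of base type whose free variables have base type. By normalisation, each is $\beta\eta$-equal to a unique term of the grammar
\[ M ::= x \ \mid \ f (M_1, \ldots, M_m) \ \mid \ \eps_i (\lambda y . (M_1, \ldots, M_m)) \]
The word `term' will mean a term of this grammar. Terms are closed under substitution.

A \emph{slot} is a pair $(g, j)$ of a symbol and one of its argument places. A \emph{position} of a term is the word of slots leading from the root to a node. The \emph{label} at a position is a symbol, a free variable, or the variable bound at some shorter position.

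\section{A completeness theorem}\label{complete}

We first separate terms using continuous moves, and then discretise.

\begin{definition}
A \emph{quadratic model} interprets every sort as $\R^d$. It is given by a matrix $A_a$ for each slot $a$, a vector $c_g$ for each symbol $g$, and a number $\delta > 0$. We put
\begin{align*}
f (z_1, \ldots, z_m) &= c_f + \delta \textstyle\sum_j A_{(f, j)} z_j \\
u_i (y, z_1, \ldots, z_m) &= \big\langle y, \ c_{\eps_i} + \delta \textstyle\sum_j A_{(\eps_i, j)} z_j \big\rangle - \tfrac12 |y|^2
\end{align*}
and let $\eps_i k$ maximise $u_i (y, k y)$, when there is a unique maximiser.
\end{definition}

We write $\sem M$ for the value of $M$ in this model, and $B$ for the closed ball of radius $2$ about the origin.

\begin{theorem}\label{quadratic}
For each finite set $T$ of terms there is a quadratic model such that
\begin{enumerate}
\item Every subterm of a member of $T$ denotes an affine function, and each maximisation in it has a strictly concave quadratic objective
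\item These functions, and the function symbols, take arguments in $B$ to values in $B$
\item Distinct closed terms in $T$ have distinct values
\end{enumerate}
\end{theorem}

\begin{proof}
Consider formal power series in noncommuting letters $a$ and $a^\dagger$, where $a$ ranges over slots. Extend $\dagger$ to the involution that reverses words. For a term $M$, and for $\xi$ a symbol or a variable not bound in $M$, define a series $S_\xi (M)$ by
\begin{align*}
S_\xi (x) &= [\xi = x] \\
S_\xi (f (M_1, \ldots, M_m)) &= [\xi = f] + \textstyle\sum_j (f, j) S_\xi (M_j) \\
S_\xi (\eps_i (\lambda y . (M_1, \ldots, M_m))) &= (1 - L - L^\dagger)^{-1} \big( [\xi = \eps_i] + \textstyle\sum_j (\eps_i, j) S_\xi (M_j) \big)
\end{align*}
where $L = \sum_j (\eps_i, j) S_y (M_j)$.

Substitute $\delta A_a$ for $a$ and $\delta A_a^{\mathsf T}$ for $a^\dagger$. For small $\delta$ the series converge, and
\[ \sem M = \textstyle\sum_x S_x (M) x + \sum_g S_g (M) c_g \]
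Indeed, by induction the objective of a maximisation has the form $\langle y, v + L y \rangle - \frac12 |y|^2$ with $L = O (\delta)$. This is strictly concave, and its maximum is at $(1 - L - L^{\mathsf T})^{-1} v$.

\paragraph{Reading the term}

By induction, when $x$ is a variable every nonempty word of $S_x (M)$ ends in an undaggered letter. Hence every word of $L$ begins and ends with an undaggered letter, and every word of $L^\dagger$ begins and ends with a daggered one. We make two claims.
\begin{itemize}
\item[(a)] Let $\pi$ be a position of $M$. Suppose either that $\xi$ is a variable, or that $\xi$ and the label at $\pi$ are both symbols. Then the coefficient of $\pi$ in $S_\xi (M)$ is $1$ if the label at $\pi$ is $\xi$, and $0$ otherwise.
\item[(b)] Let $\alpha \beta$ be a position of $M$ with $\beta$ nonempty, and let $g$ be the label at $\alpha$, one of the $\eps_i$. Then the coefficient of $\alpha \beta^\dagger$ in $S_g (M)$ is $1$ if the label at $\alpha \beta$ is the variable bound at $\alpha$, and $0$ otherwise.
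\end{itemize}

We prove (a) by induction on the length of $\pi$. The empty word and the case of a function symbol at the root are immediate. If the root is $\eps_i$, binding $y$, expand the inverse as $\sum_m (L + L^\dagger)^m$. No factor $L^\dagger$ can contribute to $\pi$. By induction, a prefix of $\pi$ occurs in $L$ only if it is labelled $y$, in which case it is the whole of $\pi$. It then contributes only when $\xi = \eps_i$, a case which (a) excludes. So only $m = 0$ contributes, and we pass to a child of the root.

We prove (b) by induction on the length of $\alpha$. Suppose that $\alpha$ is nonempty and the root is a binder. The word $\alpha \beta^\dagger$ cannot begin with a word of $L^\dagger$. If it began with a word of $L$, that word would be a prefix of $\alpha$. This is impossible by (a), because all prefixes of $\alpha$ are labelled by symbols. So again we pass to a child, as we also do when the root is a function symbol. If $\alpha$ is empty then all letters of $\beta^\dagger$ are daggered, so its coefficient is that of $\beta$ in $\sum_m L^m$. By (a), this is $1$ if $\beta$ is labelled by the variable bound at the root, and $0$ otherwise.

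Now let $M \neq N$ be closed, and take a shortest position at which their labels differ. If both labels are symbols, apply (a). Otherwise one of them is a bound variable, and we apply (b). Either way we obtain a symbol $g$ and a word $\omega$ which has different coefficients in $S_g (M)$ and $S_g (N)$.

\paragraph{Choosing the matrices}

Write $\omega = \ell_1 \cdots \ell_m$, and take $d = m + 1$ with basis $e_0, \ldots, e_m$. If $\ell_p = a$, put a $1$ in entry $(p - 1, p)$ of $A_a$. If $\ell_p = a^\dagger$, put a $1$ in entry $(p, p - 1)$ of $A_a$. All other entries are $0$.

The matrix of every letter is tridiagonal, and its entry $(p - 1, p)$ is nonzero only if that letter is $\ell_p$. So among words of length at most $m$, only $\omega$ has a nonzero entry $(0, m)$. Take $c_g = e_m$ and all other vectors zero. Then
\[ \langle e_0, \sem M - \sem N \rangle = \pm \delta^m + O (\delta^{m + 1}) \]
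which is nonzero for all small $\delta > 0$.

Take the direct sum of these models over all pairs of distinct closed terms in $T$, and rescale the vectors by a common factor so that $|c_g| \leq 1$. A term with root $g$ has value $c_g + O (\delta)$, uniformly on $B$. So all three conditions hold when $\delta$ is small.
\end{proof}

\begin{definition}
Fix a model as in theorem \ref{quadratic}. An \emph{$\eta$-approximation} to it is a classical interpretation in which
\begin{itemize}
\item Every sort is the same finite set $B_\eta \subseteq B$, and each point of $B$ is within $\eta$ of at least two points of $B_\eta$
\item Each function symbol is within $\eta$ of its quadratic counterpart
\item Each $u_i$ is within $\eta$ of its quadratic counterpart, except that at one argument it may be arbitrarily lower
\end{itemize}
\end{definition}

Approximations exist for every $\eta > 0$: round the functions to a fine grid, and perturb the utilities to make them injective. The exceptional argument will be used in the next section.

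\begin{theorem}\label{completeness}
Let $M$ be a subterm of a member of $T$. As $\eta \to 0$, the value of $M$ in an $\eta$-approximation tends to $\sem M$, uniformly over approximations and over assignments of the free variables in $B_\eta$. Consequently, closed terms which are equal in every classical interpretation are identical.
\end{theorem}

\begin{proof}
We use induction on $M$. Variables and function symbols are immediate. Let $M = \eps_i (\lambda y . D)$, where $D$ is a tuple, and let $\phi (y) = u_i (y, \sem D)$ be the exact objective at some assignment. Its Hessian is negative definite and independent of the assignment, and its maximiser $y^*$ lies in $B$.

By induction, the approximate objective is at most $\phi + o (1)$ on all of $B_\eta$. It is at least $\phi - o (1)$ at all but at most one point of $B_\eta$. Some point other than that one is within $\eta$ of $y^*$. So the approximate maximiser $a$ satisfies $\phi (a) \geq \phi (y^*) - o (1)$, which gives $|a - y^*| = o (1)$. All of these estimates are uniform.

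For the last statement, apply this to the set $T$ consisting of two distinct closed terms.
\end{proof}

\section{Programs for the play}\label{plays}

A \emph{program for the play} is a tuple $t = (t_1, \ldots, t_n)$ of closed terms, where $t_i$ has sort $Y_i$. The observations $o_i$ have no role in the following definition.

\begin{definition}
Let $\prec$ be a linear order on the players, and renumber them so that it is the usual order. For a term or tuple $M$ with free variables among $y_1, \ldots, y_n$, define downwards from $m = n$
\[ M^{(n)} = M, \qquad b_m = \eps_m (\lambda y_m . r_m^{(m)}), \qquad M^{(m - 1)} = M^{(m)} [b_m / y_m] \]
The free variables of $b_m$ are among $y_1, \ldots, y_{m - 1}$. The \emph{backward induction play} for $\prec$ is the tuple defined upwards by $t_m = b_m [t]$.
\end{definition}

Two elementary facts will be useful. The first is that
\begin{equation}\label{unfold}
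t_l = b_l [t] \text{ for all } l > m \quad \implies \quad M^{(m)} [t] = M [t]
\end{equation}
The second we call \emph{cancellation}. If a closed term $N$ is not a subterm of $D$, then $D$ is recovered from $D [N / y]$ by replacing every occurrence of $N$ with $y$. This is because a subterm of $D$ that properly contains $y$ becomes larger than $N$ after the substitution.

\begin{definition}
A program $t$ for the play is \emph{consistent at $i$} if $t_i$ has the form $\eps_i (\lambda y . C_i)$ with $C_i [t_i / y] = r_i [t]$. It is \emph{consistent} if this holds for every $i$.
\end{definition}

Thus each player chooses her move against some continuation which is right about the outcome that actually occurs.

\begin{theorem}\label{consistent}
A program for the play is consistent iff it is the backward induction play for some order.
\end{theorem}

\begin{proof}
A backward induction play is consistent by (\ref{unfold}).

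Conversely, let $t$ be consistent. The terms $t_i$ are distinct because they have different roots. Number the players so that the size of $t_i$ is nondecreasing. We prove $t_m = b_m [t]$ by downward induction on $m$.

Let $D$ be the result of substituting $t_1, \ldots, t_{m - 1}$ in $r_m^{(m)}$, leaving $y_m$ free, so that $b_m [t] = \eps_m (\lambda y_m . D)$. Write $t_m = \eps_m (\lambda y_m . C_m)$. By (\ref{unfold}) and consistency,
\[ D [t_m / y_m] = r_m [t] = C_m [t_m / y_m] \]
The symbol $\eps_m$ does not occur in $r_m^{(m)}$. So an occurrence of $t_m$ in $D$ would have to lie inside some $t_l$ with $l < m$, which our numbering rules out. Nor does $t_m$ occur in $C_m$, which is part of its body. Cancellation gives $D = C_m$.
\end{proof}

The \emph{closure} of a position in a closed term is defined from the root downwards. It is the subterm at that position, with each free variable replaced by the closure of the position that binds it. If a position has closure $N = \eps_i (\lambda y . C)$ and is labelled $\eps_i$, then the closures of its children are the components of $C [N / y]$.

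\begin{theorem}\label{main}
The following are equivalent for a program $t$ for the play.
\begin{enumerate}
\item It is the backward induction play for some order of the players
\item In every classical interpretation, every player gets at least her maximin payoff: $u_i (t_i, r_i [t]) \geq \max_y \min_z u_i (y, z)$
\item In no classical interpretation does a player $i$ get the least value of $u_i$
\end{enumerate}
They hold whenever the value of $t$ is, in every classical interpretation, the play of some equilibrium.
\end{theorem}

\begin{proof}
If $t$ is consistent, or is the play of an equilibrium, then $u_i (t_i, r_i [t]) = \max_y u_i (y, k y)$ for some continuation $k$. This gives 2 in both cases. Also 2 implies 3, because $u_i$ is injective and there are at least two moves.

Suppose that 1 fails. By theorem \ref{consistent}, $t$ is inconsistent at some $i$. We will find an entry of $i$'s payoff table which the program lands on, but which it is safe to lower without changing what the program does.

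\paragraph{The entry}

Let $T$ consist of the closures of all positions in $t_1, \ldots, t_n$, together with the components of $r_i [t]$. Take a quadratic model as in theorem \ref{quadratic}, and put $e = (\sem{t_i}, \sem{r_i [t]})$.

For a position $\pi$ in one of the $t_j$, let $\rho_\pi$ assign to each variable bound above $\pi$ the value of the closure of its binder. At $\rho_\pi$, the subterm at $\pi$ has the same value as the closure of $\pi$. If $\pi$ is labelled $\eps_i$ and has closure $N = \eps_i (\lambda y . C)$, put $e_\pi = (\sem N, \sem{C [N / y]})$. Inconsistency says that $(N, C [N / y]) \neq (t_i, r_i [t])$. The model separates $T$, so $e_\pi \neq e$.

Take a sequence $\eta \to 0$, and $\eta$-approximations $I_\eta$ with no exceptional arguments. Let $e_\eta$ be the value of $(t_i, r_i [t])$ in $I_\eta$, so that $e_\eta \to e$. Obtain $I'_\eta$ from $I_\eta$ by lowering $u_i (e_\eta)$ below every other value of $u_i$. This is again an $\eta$-approximation.

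\paragraph{The program does not notice}

We claim that if $M$ is the subterm at $\pi$, and $\rho_\eta \to \rho_\pi$ is any sequence of assignments in $B_\eta$, then $M$ eventually has the same value at $\rho_\eta$ in $I_\eta$ and $I'_\eta$. We use induction on $M$. Only the case $M = \eps_l (\lambda y . D)$ needs an argument.

Let $a_\eta$ and $a'_\eta$ be the two values of $M$. By theorem \ref{completeness}, both tend to the value of the closure of $\pi$. So the induction hypothesis applies to $D$ at both $(\rho_\eta, a_\eta)$ and $(\rho_\eta, a'_\eta)$, and eventually the two interpretations agree on $D$ at each of these assignments. If $l = i$, the corresponding arguments of $u_i$ tend to $e_\pi \neq e$, so eventually neither of them is $e_\eta$. If $l \neq i$, the table $u_l$ has not changed at all. Hence the two objectives eventually agree at both $a_\eta$ and $a'_\eta$. Each objective has a unique maximiser, so $a_\eta = a'_\eta$. This proves the claim.

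Applying the claim at the roots, for small $\eta$ the play $t$ has the same value in $I'_\eta$ as in $I_\eta$. The function symbols are unchanged, so $r_i [t]$ does too. In $I'_\eta$, player $i$ therefore receives $u_i (e_\eta)$, the least value of $u_i$, and 3 fails.
\end{proof}

So at most $n!$ programs for the play avoid the worst payoffs, however many calls to the selection functions we allow.

\section{Programs for strategies}\label{strategies}

\begin{definition}
A \emph{solver} for a diagram is a tuple $\sigma$ of terms which denotes an equilibrium in every classical interpretation. Here $\sigma_j$ has sort $Y_j$, and may use one free variable for each component of $o_j$.
\end{definition}

For such a tuple, (\ref{play}) defines $t$ and $t^i$ as terms. By theorem \ref{completeness}, $\sigma$ is a solver iff the equations (\ref{nash}) hold \emph{syntactically}. A solver therefore works in every interpretation, including those with infinite sets and arbitrary selection functions. Its play is consistent, since $t^i [t_i / y] = t$, and so is a backward induction play. What remains is to decide which of these plays the observations can support.

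A \emph{wire} is a variable $y_i$, which we identify with player $i$, or a subterm of a component of some $o_i$ or $r_i$. The \emph{dependency graph} $G$ has the wires as vertices. It has edges from $f (v_1, \ldots, v_m)$ to each $v_j$, and from $i$ to each component of $r_i$.

\begin{definition}
Given an order $\prec$ on the players, let $K_j$ be the strongly connected component of $j$ in $G$ after the players $l \prec j$ are deleted. The \emph{reduced graph} $F$ also has the wires as vertices. It has edges from $f (v_1, \ldots, v_m)$ to each $v_j$, and from a player $j$ to each wire outside $K_j$ that receives an edge of $G$ from $K_j$.
\end{definition}

\begin{theorem}\label{subterms}
Let $t$ be the backward induction play for $\prec$.
\begin{enumerate}
\item Distinct wires $w$ give distinct terms $w [t]$
\item If $w \in K_j$ then $t_j$ is a subterm of $w [t]$
\item The maximal closed proper subterms of $v [t]$ are exactly the terms $w [t]$ for which $v \to w$ is an edge of $F$
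\end{enumerate}
\end{theorem}

\begin{proof}
Number the players according to $\prec$. Part 1 holds because wires are first-order terms and $t_j$ has root $\eps_j$.

For part 2, we show that for $l \leq m$ the variable $y_l$ is free in $w^{(m)}$ whenever $G$ has a path from $w$ to $l$ whose other players all exceed $m$. This is clear for $m = n$. To pass from $m$ to $m - 1$, take a simple path. If it avoids $m$ we are done by induction. Otherwise split it at $m$, to see that $y_m$ is free in $w^{(m)}$ and $y_l$ is free in $b_m$. Now take $l = m = j$ and use (\ref{unfold}).

Part 3 is clear unless $v$ is a player $j$. By consistency, each position of $t_j$ traces a walk in $G$ from $j$, and its closure is $w [t]$ where $w$ is the end of the walk. By part 1, a position can be labelled by a variable only if its walk ends at a player visited earlier, namely at the binder.

A position other than the root whose walk ends at $w \in K_j$ does not carry a closed subterm. If it did, that subterm would be $w [t]$, which contains $t_j$ by part 2.

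Next consider a position $\pi$ whose walk has just left $K_j$ for the first time, arriving at $w$. Suppose that the subterm at $\pi$ contains a variable bound above $\pi$. The binder is a player in $K_j$, and the path in the term from $\pi$ to the variable traces a walk from $w$ to that player. This walk visits no player $l < j$. Indeed $b_j$ contains no $\eps_l$ with $l < j$, so such a visit would be inside one of the closed terms substituted into $b_j$. That term would be rooted at or below $\pi$, and could not contain our variable. Hence $w \in K_j$, a contradiction. So the subterm at $\pi$ is closed and equals $w [t]$.

Finally, every edge $j \to w$ of $F$ arises in this way. Follow a simple path in $K_j$ and then step to $w$. No player is repeated, so no variable is met on the way.
\end{proof}

In particular $F$ is acyclic. An occurrence of $t_i$ in $t_j$ determines a path from $j$ to $i$ in $F$, which lists the closed subterms containing that occurrence, and every path from $j$ to $i$ arises from an occurrence.

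\begin{definition}
A \emph{plan} is an order $\prec$ together with, for each player $j$, a set $U_j$ of components of $o_j$. We define when a wire \emph{tracks} player $i$, by recursion along the time order:
\begin{itemize}
\item The wire $i$ tracks $i$
\item A wire $f (v_1, \ldots, v_m)$ tracks $i$ iff all the $v_j$ do
\item A player $j \neq i$ tracks $i$ iff every path in $F$ from $j$ to $i$ meets $U_j$, and the first vertex of $U_j$ on the path tracks $i$
\end{itemize}
The plan is \emph{valid} if, for every $i$, all components of $r_i$ track $i$.
\end{definition}

Informally, player $j$ looks at the observations in $U_j$, and recomputes for herself everything else on which her move depends.

\begin{theorem}\label{criterion}
A diagram has a solver iff it has a valid plan.
\end{theorem}

\begin{proof}
Let $t$ be the backward induction play for $\prec$. A tuple $\sigma$ has play $t$ iff each $\sigma_j$ is obtained from $t_j$ as follows: choose disjoint occurrences of terms $w [t]$, with $w$ a component of $o_j$, and replace them by the corresponding variables. We say that these occurrences, and these wires $w$, are \emph{read} by $\sigma_j$.

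By induction along the time order, $v [t^i]$ is obtained from $v [t]$ by replacing some of the occurrences of $t_i$ with $y$. Say that $v$ \emph{follows} $i$ if all of them are replaced. By consistency and cancellation, equation (\ref{nash}) holds iff every component of $r_i$ follows $i$. Following obeys the first two rules for tracking. A player $j \neq i$ follows $i$ iff both of these hold:
\begin{itemize}
\item Every occurrence of $t_i$ in $t_j$ lies within an occurrence read by $\sigma_j$
\item Every wire read by $\sigma_j$ follows $i$
\end{itemize}
Note that $w$ follows $i$ vacuously if $t_i$ does not occur in $w [t]$.

\paragraph{From a plan to a solver}

Given a plan, let $\sigma_j$ read the outermost occurrences in $t_j$ of the terms $w [t]$ with $w \in U_j$. By theorem \ref{subterms}, the two conditions above become the third rule for tracking. So following and tracking coincide, and $\sigma$ is a solver iff the plan is valid.

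\paragraph{From a solver to a plan}

Given a solver $\sigma$, take an order $\prec$ for its play. Let $U_j$ consist of those components of $o_j$ that follow every player $i \neq j$ whom $j$ follows. Every wire read by $\sigma_j$ belongs to $U_j$. Let $\sigma'$ be the tuple obtained from this plan.

We show by induction along the time order that a wire which follows $i$ under $\sigma$ also does so under $\sigma'$. The only case to check is a player $j \neq i$. Each occurrence of $t_i$ in $t_j$ lies within an occurrence read by $\sigma_j$, and hence within one read by $\sigma'_j$. Every wire in $U_j$ follows $i$ under $\sigma$, and hence under $\sigma'$ by induction. So $j$ follows $i$ under $\sigma'$. Thus $\sigma'$ is a solver, and the plan is valid.
\end{proof}

One consequence will be needed twice. In a valid plan,
\begin{equation}\label{trivial}
\text{if all components of $r_j$ are players earlier in time than $j$, then } K_j = \{ j \}
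\end{equation}
Otherwise some component $l$ of $r_j$ would lie in $K_j$. Then $t^j_l = t_l$ would contain $t_j$ by theorem \ref{subterms}, so $l$ would not follow $j$.

\paragraph{A diagram solved out of order}

Take three players in a row, each observing only her predecessor, with cyclic outcomes:
\[ o_1 = (), \quad o_2 = y_1, \quad o_3 = y_2, \qquad r_1 = y_2, \quad r_2 = y_3, \quad r_3 = y_1 \]
The relevance graph has a cycle through all three players. Nevertheless the order $2 \prec 1 \prec 3$ gives a solver:
\[ \sigma_3 (x) = \eps_3 (\lambda y_3 . \eps_1 (\lambda y_1 . x)), \qquad \sigma_2 (x) = t_2 = \eps_2 (\lambda y_2 . \sigma_3 (y_2)), \qquad \sigma_1 = \eps_1 (\lambda y_1 . t_2) \]
The third player answers a deviation by the second as though the first, who has already moved, had reacted to it.

\paragraph{A diagram with equilibria but no solver}

Take two simultaneous players who both care about a third:
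\[ o_1 = o_2 = (), \quad o_3 = r_3 = (y_1, y_2), \quad r_1 = r_2 = y_3 \]
In a valid plan $K_3 = \{ 3 \}$ by (\ref{trivial}), so $3$ is last, and by symmetry we may assume $1 \prec 2 \prec 3$. Then $F$ has edges $3 \to 1$, $3 \to 2$ and $2 \to 1$. For $3$ to track $2$ we need $2 \in U_3$. The path $3 \to 2 \to 1$ then requires $2$ to track $1$, which fails because $2$ observes nothing. So there is no solver.

Yet every interpretation has an equilibrium. Using backward induction for $1 \prec 2 \prec 3$, take $\sigma_1 = t_1$, $\sigma_2 = t_2$ and
\[ \sigma_3 (x_1, x_2) = \begin{cases} b_3 (t_1, x_2) & \text{if } x_1 = t_1 \\ b_3 (x_1, b_2 (x_1)) & \text{otherwise} \end{cases} \]
Each player then faces exactly the continuation she faces in backward induction. The strategy $\sigma_3$ uses an equality test, but the play is definable, and has the form that theorem \ref{main} requires.

\begin{theorem}\label{np}
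Deciding whether a diagram has a solver is NP-complete. It remains so for diagrams with no function symbols.
\end{theorem}

\begin{proof}
The wires, stored with sharing, can be computed from the diagram in polynomial time. Given a plan, we can compute $F$ and the tracking relation by graph searches. So the problem is in NP.

For hardness, take a propositional formula with nonempty clauses $C_1, \ldots, C_m$. We use the following players, listed in time order, all with moves of one sort:
\begin{itemize}
\item Players $a_1, \ldots, a_m$, each observing all the previous ones
\item For each literal $\ell$, a player $\ell$ observing those $a_c$ with $\ell \in C_c$
\item For each variable $x$, a player $s_x$ observing the two literals of $x$
\item Players $z_1, \ldots, z_m$, where $z_c$ observes those $s_x$ for which $x$ occurs in $C_c$
\end{itemize}
Call the players in the last three groups \emph{helpers}. The outcome of $a_c$ is the move of $z_c$. The outcome of the first helper is $(a_1, \ldots, a_m)$, and the outcome of every other helper is the move of the preceding helper.

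\paragraph{A valid plan gives a satisfying assignment}

By (\ref{trivial}), a helper has the same outgoing edges in $F$ as in $G$. So $F$ has a path that runs from $z_c$ through all the earlier helpers and then to $a_c$.

Since $z_c$ tracks $a_c$, the first vertex of $U_{z_c}$ on this path is some $s_x$ that tracks $a_c$. The rest of the path must meet $U_{s_x}$. It does so first at the latest literal in $U_{s_x}$, which we call $\ell (x)$ and which does not depend on $c$. This literal tracks $a_c$, so the remaining path meets $U_{\ell (x)}$. It can do so only at $a_c$. Hence $\ell (x)$ observes $a_c$, that is, $\ell (x) \in C_c$. Making $\ell (x)$ true whenever it is defined satisfies every clause.

\paragraph{A satisfying assignment gives a valid plan}

Let $\prec$ be the time order. Helpers again have the same outgoing edges in $F$ as in $G$. Every vertex reachable from $a_c$ while avoiding $a_1, \ldots, a_{c - 1}$ leads back to $a_c$ through the first helper. So the edges of $F$ from $a_c$ go exactly to $a_1, \ldots, a_{c - 1}$. All edges of $F$ thus go backwards in time, and the components of a helper's outcome track her vacuously.

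Let the players $a_c$ and the literals use all their observations. Let $s_x$ use only the true literal of $x$, and let $z_c$ use one $s_x$ whose true literal is in $C_c$. By induction, each $a_{c'}$ tracks each $a_c$. So a literal in $C_c$ tracks $a_c$. Every path from $s_x$ to $a_c$ passes through the true literal of $x$, and every path from $z_c$ to $a_c$ passes through the chosen $s_x$. Hence $z_c$ tracks $a_c$, and the plan is valid.
\end{proof}

\section{Relationship to the product of selection functions}\label{selection}

The $n$-player sequential game has distinct sorts $Y_1, \ldots, Y_n, R$, one function symbol $q : Y_1 \times \cdots \times Y_n \to R$, and
\[ o_j = (y_1, \ldots, y_{j - 1}), \qquad r_j = q (y_1, \ldots, y_n) \]
For $n = 2$ this is the sequential diagram of \cite[section 4]{hedges15}. For the time order, the terms $b_j$ are the optimal strategies of \cite{escardo11}, and their play is the product of selection functions $(\eps_1 \otimes \cdots \otimes \eps_n) q$.

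\begin{theorem}\label{unique}
For the $n$-player sequential game,
\begin{enumerate}
\item The product of selection functions is the only program for the play whose value is the play of an equilibrium in every classical interpretation
\item The optimal strategy profile $(b_1, \ldots, b_n)$ is the only solver
\end{enumerate}
\end{theorem}

\begin{proof}
If $\sigma_j = b_j$ for all $j$, then $r_i [t^i]$ is $r_i^{(i)}$ with $t_1, \ldots, t_{i - 1}$ substituted. So (\ref{nash}) holds. Thus $(b_1, \ldots, b_n)$ is a solver, and its play has the property in part 1.

Let $t$ be any program with that property. By theorem \ref{main} it is the backward induction play for some $\prec$. Suppose there are players $i < j$ with $j \prec i$. Interpret each $Y_l$ as $\{ 0, 1 \}$, $R$ as $\{ 0, 1 \}^n$, and $q$ as the identity. Up to small perturbations that remove ties, take
\[ u_i (y, z) = [z_i \neq z_j], \qquad u_j (y, z) = [z_i = z_j] \]
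and choose the other utilities arbitrarily. In backward induction, $i$ chooses with the move of $j$ held fixed, so the values of $t_i$ and $t_j$ differ. In the actual game $j$ moves after $i$, and gains by matching her move, whatever the other strategies are. This contradiction shows that $\prec$ is the time order.

For part 2, a solver $\sigma$ has this same play by part 1. Since $y_j$ occurs in $r_i$, each player $j$ follows each $i < j$. So every occurrence of $t_1, \ldots, t_{j - 1}$ in $t_j$ lies within an occurrence read by $\sigma_j$. Only these terms can be read, so $\sigma_j$ reads exactly their outermost occurrences. This determines $\sigma_j$, which must therefore be $b_j$.
\end{proof}

In \cite{hedges15}, optimality implies equilibrium but not conversely, because an equilibrium only constrains what happens on the path of play. Theorem \ref{unique} restores the converse for programs. A program that is only required to be rational on the path of a sequential game is forced to be rational after every history.

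\section{Future directions}\label{future}

Each restriction in our definition of a solver suggests a further question. We have not settled any of the following.

\begin{itemize}
\item The second example in section \ref{strategies} shows that equality tests enlarge the class of solvable diagrams. Theorem \ref{main} still applies when tests occur only in the supporting strategies. Which diagrams have a definable play that can always be supported in this way?

\item Our players' utilities vary independently. If they are required to coincide, more diagrams become solvable: for simultaneous players with a common payoff table without ties, every backward induction play is the global optimum, and hence an equilibrium. Classifying solvers for teams or for zero-sum games would need a description of the identities that $\argmax$ then satisfies.

\item The counterexample in theorem \ref{main} has a number of moves that depends on the program. If the program may depend on the number of moves, is backward induction still the only possibility?

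\item A player who is indifferent between all her moves contributes an unknown strategy to (\ref{nash}) but no equation. It would be interesting to know whether solvability stays decidable when some players are declared indifferent.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{abadi21}
M. Abadi and G. Plotkin. Smart choices and the selection monad. In \emph{Proceedings of LICS}, 2021.

\bibitem{bekic84}
H. Beki\'c. Definable operations in general algebras, and the theory of automata and flowcharts. In \emph{Programming Languages and Their Definition}, LNCS 177. Springer, 1984.

\bibitem{bolt18}
J. Bolt, J. Hedges and P. Zahn. Sequential games and nondeterministic selection functions. arXiv:1811.06810, 2018.

\bibitem{eggan63}
L. C. Eggan. Transition graphs and the star-height of regular events. \emph{Michigan Mathematical Journal}, 10:385--397, 1963.

\bibitem{escardo10}
M. Escard\'o and P. Oliva. Selection functions, bar recursion and backward induction. \emph{Mathematical Structures in Computer Science}, 20(2):127--168, 2010.

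\bibitem{escardo11}
M. Escard\'o and P. Oliva. Sequential games and optimal strategies. \emph{Proceedings of the Royal Society A}, 467:1519--1545, 2011.

\bibitem{fox23}
J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate and M. Wooldridge. On imperfect recall in multi-agent influence diagrams. arXiv:2307.05059, 2023.

\bibitem{friedman75}
H. Friedman. Equality between functionals. In \emph{Logic Colloquium}, Lecture Notes in Mathematics 453. Springer, 1975.

\bibitem{ghani18}
N. Ghani, J. Hedges, V. Winschel and P. Zahn. Compositional game theory. In \emph{Proceedings of LICS}, 2018. arXiv:1603.04641.

\bibitem{goldfarb81}
W. D. Goldfarb. The undecidability of the second-order unification problem. \emph{Theoretical Computer Science}, 13:225--230, 1981.

\bibitem{hedges15}
J. Hedges. String diagrams for game theory. arXiv:1503.06072, 2015.

\bibitem{koller03}
D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. \emph{Games and Economic Behavior}, 45:181--221, 2003.

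\bibitem{kozen83}
D. Kozen. Results on the propositional $\mu$-calculus. \emph{Theoretical Computer Science}, 27:333--354, 1983.

\bibitem{statman82}
R. Statman. Completeness, invariance and $\lambda$-definability. \emph{Journal of Symbolic Logic}, 47:17--26, 1982.

\end{thebibliography}

\end{document}
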